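# Trees and learning with anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merkle and Stephan characterized behaviorally correct learning by isolated branches on effectively given sequences of trees. We extend their theorem to every level $\mathrm{BC}^a$ of the anomaly hierarchy. A class is in $\mathrm{BC}^a$ if and only if, for some uniformly recursive sequence of trees, each function in the class is on exactly $r$ trees for some $1\le r\le a+1$, and is isolated on them up to Hamming distance $0,1,\dots,r-1$, respectively. The number $a+1$ is optimal. We show that teams and probabilistic $\mathrm{BC}^a$-learners can be replaced by one deterministic learner exactly when their success ratio exceeds $(a+1)/(a+2)$. Furthermore, we decide every inclusion $[m,n]\mathrm{BC}^a\subseteq[m',n']\mathrm{BC}^b$ by an explicit finite game.

## 1. Introduction

In inductive inference [5], a machine reads the values $f(0),f(1),\dots$ of a recursive function and proposes a program after each value. The machine learns $f$ behaviorally correctly (BC) if all but finitely many of these programs compute $f$. For explanatory learning (EX), the programs must in addition stabilize. Case and Smith [3] studied the variants $\mathrm{BC}^a$ and $\mathrm{EX}^a$, where a program is accepted if it is wrong or undefined at no more than $a$ places. They showed that both hierarchies are proper. The exceptional places of an $\mathrm{EX}^a$-learner are eventually fixed, while those of a $\mathrm{BC}^a$-learner may move forever. A class is in $[m,n]\mathrm{BC}^a$ if there are $n$ machines such that each function in the class is $\mathrm{BC}^a$-learned by at least $m$ of them.

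Merkle and Stephan [9] described finite, explanatory and behaviorally correct learning by means of trees. In particular, they proved that a class is in BC exactly if there is an effective sequence of trees such that every function in the class is on just one tree and is isolated there. They also treated EX- and BC-teams. All their characterizations concern learning without anomalies.

We show that their theorem on BC is the first case of a characterization of the whole hierarchy $\mathrm{BC}^0,\mathrm{BC}^1,\dots$. Call a branch $k$-isolated if all sufficiently close branches differ from it at no more than $k$ places. For $\mathrm{BC}^a$, a function may be on up to $a+1$ trees. It has to be $0$-isolated on one of them, $1$-isolated on the next, and so on (Theorem 3.2). No characterization of this general kind works with fewer trees (Theorem 5.3).

The characterization determines the power of teams. For BC, Pitt [10] proved that a learner with success probability above $1/(k+1)$ can be simulated by a $[1,k]$-team, and Pitt and Smith [11] treated teams with arbitrary success ratio. In particular, any ratio above $1/2$ is as good as a single learner. Daley [4] studied the trade-off between team size and anomalies for the classes $[1,n]\mathrm{BC}^a$, and we claim no novelty for inclusions among these classes. Jain and Sharma [7] investigated the ratios at which teams can be aggregated in other models. To the best of our knowledge, it was not known whether Pitt's theorem extends to $\mathrm{BC}^a$. We show that it fails for all $a,k\ge1$, and that the threshold for a single learner is $(a+1)/(a+2)$ (Theorem 5.2). More generally, we reduce all inclusions between the classes $[m,n]\mathrm{BC}^a$ to finite games (Theorem 4.2).

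Several of our tools have precedents. Counting the convergent errors of hypotheses is a standard device in work on anomalies and teams [3,4,10]. Intersecting the trees of different team members is taken from [9]. Case et al. [2] used trees of bounded Hamming variation as additional information for a learner, and Higuchi and Kihara [6] related learning to decompositions into effectively closed sets. Kummer and Stephan [8] reduced inclusion problems in parallel learning to finite games, and Ambainis [1] obtained decidability results for Popperian finite learning.

## 2. Notation and basic facts

Functions are total maps from $\mathbb N$ to $\mathbb N$, and strings are finite sequences of natural numbers. The prefix relation is written $\preceq$, and $\varphi_0,\varphi_1,\dots$ is an acceptable numbering of the partial recursive functions. For finite or infinite sequences $g$ and $h$, let $d(g,h)$ be the number of places in their common domain at which they differ. The letters $a$ and $b$ denote natural numbers.

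An index $e$ is an *$a$-error program* for $f$ if $\varphi_e(x)\!\downarrow=f(x)$ for all but at most $a$ places $x$. A learner is a recursive map $M$ from strings to indices. It $\mathrm{BC}^a$-learns $f$ if $M(\sigma)$ is an $a$-error program for $f$ for almost all $\sigma\preceq f$. A probabilistic learner computes $M^X(\sigma)$ from $\sigma$ and the first $|\sigma|$ bits of $X\in\{0,1\}^{\mathbb N}$. Its success probability on $f$ is the fair-coin measure $\mu$ of the set of $X$ for which $M^X$ learns $f$. Since outputs can be delayed, these conventions on totality and coin use cause no loss of generality.

For $k\ge1$, the functions within distance $k$ of a given function do not form a compact set. We therefore work in the compact space
$$\Omega=(\mathbb N\cup\{\infty\})^{\mathbb N}.$$
For $g\in\Omega$, let $g\langle s\rangle$ be the string of length $s$ with entries $\min(g(x),s)$ for $x<s$. The *cylinders* $\{g:g\langle s\rangle=\tau\}$ form a clopen basis, and there are finitely many for each $s$. For a string $\sigma$, let $[\sigma]=\{g\in\Omega:\sigma\preceq g\}$. The sets $[\sigma]$ and $\{g:d(\sigma,g)>k\}$, as well as their complements, are effectively given finite unions of cylinders.

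**Definition 2.1.**

- A *capped tree* is a set $T$ of strings of the form $g\langle s\rangle$ such that $g\langle s+1\rangle\in T$ implies $g\langle s\rangle\in T$. We say that $g$ is *on* $T$ if $g\langle s\rangle\in T$ for all $s$. The set of these $g$ is written $[T]$.
- A function $f$ is *$k$-isolated* in $P\subseteq\Omega$ if $f\in P$ and there is a $\sigma\preceq f$ such that $d(f,g)\le k$ for all $g\in P\cap[\sigma]$. It is $k$-isolated on $T$ if it is $k$-isolated in $[T]$.
- A *family* is a sequence of subsets of $\Omega$ whose complements are uniformly r.e. unions of cylinders. Members may be empty.

Binary trees are capped trees, and their branches are the usual ones. Being $k$-isolated passes to every subset that contains $f$. When we count the members of a sequence, we count their indices.

The families are exactly the sequences $[T_0],[T_1],\dots$ given by uniformly recursive capped trees. To obtain $T_n$, admit $g\langle s\rangle$ unless a cylinder of length at most $s$ that contains $g$ is enumerated into the $n$th complement within $s$ steps. Finite intersections can be formed effectively. By König's Lemma, emptiness of a member of a family is an r.e. condition.

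**Lemma 2.2.** *Every family $(P_n)$ has a disjoint refinement, that is, a family of pairwise disjoint sets $P_{n,s}\subseteq P_n$ with the same union.*

**Proof.** Write $P_n=[T_n]$. Let $P_{n,s}$ contain the $g\in P_n$ for which $s$ is least such that $g\langle s\rangle\notin T_k$ for all $k<n$. This additional condition is decided by $g\langle s\rangle$. Each $g$ in the union belongs to exactly one such set, whose first index is the least $n$ with $g\in P_n$. $\square$

**Remark 2.3.** Merkle and Stephan use ordinary trees $T$ of strings. They call $T$ strongly recursive if both $T$ and $\mathrm{Cl}[T]=\{\sigma z:\sigma y\in T\text{ for some }y\ge z\}$ are recursive. They call $f$ isolated on $T$ if, above some prefix of $f$, the tree is finitely branching and has $f$ as its only infinite branch. This setting is interchangeable with $0$-isolation in families.

Given $T$, let $P$ consist of all $g\in\Omega$ such that every string $\sigma\preceq g$ is in $T$ and satisfies $\sigma z\in\mathrm{Cl}[T]$ for all natural numbers $z\le g(|\sigma|)$. The functions in $P$ are those on $T$. The first value $\infty$ of an element of $P$ can only follow a node with infinitely many successors. Hence isolated branches of $T$ are $0$-isolated in $P$.

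Conversely, given a member $P$ of a family, let $U$ consist of the empty string and all $\sigma z$ such that $g(|\sigma|)\ge z$ for some $g\in P\cap[\sigma]$. Then $U$ is a tree, and $U$ and $\mathrm{Cl}[U]$ are co-r.e. The functions on $U$ are those in $P$, and the $0$-isolated ones are isolated on $U$. By [9, Lemma 2.5], a uniform sequence of such trees can be replaced by a uniformly strongly recursive one with the same infinite branches and the same isolated branches.

## 3. Characterization of learning with anomalies

It is convenient to sort the trees into levels.

**Definition 3.1.** An *$a$-system* is a tuple $\mathcal P=(\mathcal P_1,\dots,\mathcal P_{a+1})$ of families. The *height* of $f$ in $\mathcal P$ is the largest $r\le a+1$ such that each of $\mathcal P_1,\dots,\mathcal P_r$ has a member containing $f$. The system *captures* $f$ if this height $r$ is positive and, for $1\le\ell\le r$, the function $f$ is $(r-\ell)$-isolated in every member of $\mathcal P_\ell$ that contains it.

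By Remark 2.3, the equivalence of (a) and (b) in the following theorem specializes for $a=0$ to [9, Theorem 3.3].

**Theorem 3.2.** *For every $a$ and every class $\mathcal S$ of functions, the following are equivalent.*

- (a) *$\mathcal S\in\mathrm{BC}^a$.*
- (b) *There is a uniformly recursive sequence of capped trees with the following property. Each $f\in\mathcal S$ is on exactly $r$ of the trees for some $1\le r\le a+1$, and these can be listed as $T_{n_0},\dots,T_{n_{r-1}}$ so that $f$ is $k$-isolated on $T_{n_k}$ for all $k<r$.*
- (c) *Some $a$-system captures every $f\in\mathcal S$.*
- (d) *Some probabilistic learner $\mathrm{BC}^a$-learns every $f\in\mathcal S$ with probability greater than $(a+1)/(a+2)$.*

**Proof.** (b) $\Rightarrow$ (c): Let $\mathcal P_\ell$ consist of all intersections of $\ell$ sets $[T_n]$ with distinct indices. A function as in (b) has height $r$. Any $\ell$ of its trees include some $T_{n_k}$ with $k\le r-\ell$, so the function is captured.

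(c) $\Rightarrow$ (b): For each $\ell$, take a disjoint refinement of the family of all sets $P_1\cap\dots\cap P_\ell$ with $P_i\in\mathcal P_i$. Let $f$ be captured with height $r$. If $\ell\le r$, then $f$ is in exactly one member of the $\ell$th refinement and is $(r-\ell)$-isolated there. If $\ell>r$, it is in no member. Merging the $a+1$ refinements gives the required sequence.

(c) $\Rightarrow$ (a): Represent the members of $\mathcal P_\ell$ by uniformly recursive capped trees $T_{\ell,n}$. On input $\tau$, the learner lets $P_\ell=[T_{\ell,n}]$ for the least $n\le|\tau|$ such that $T_{\ell,n}$ contains the string obtained by capping the entries of $\tau$ at $|\tau|$. If there is no such $n$, it lets $P_\ell=\emptyset$. Put
$$Q_\ell=[\tau]\cap P_1\cap\dots\cap P_\ell .$$
Call a string $\eta\succeq\tau$ *admissible* if
$$d(\eta,g)\le a+1-\ell\qquad\text{for all }1\le \ell\le a+1\text{ and all }g\in Q_\ell .$$
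Admissibility asserts that $a+1$ effectively given closed sets are empty, so it is r.e. uniformly in $\tau$. The learner outputs the following program.

> Start with $\eta=\tau$. Search for a $y\in\mathbb N$ such that $\eta y$ is admissible, replace $\eta$ by the first such string found, and repeat. On input $x$, return $\eta(x)$ as soon as $|\eta|>x$.

Let $f$ be captured with height $r$. Along $f$, each of $P_1,\dots,P_r$ stabilizes on the first member of its family that contains $f$. So for all sufficiently long $\tau\preceq f$ and all $\ell\le r$, the set $Q_\ell$ contains $f$, and its elements are within distance $r-\ell$ of $f$. In particular $Q_r=\{f\}$. For $\ell>r$ we have $Q_\ell=\emptyset$, since $f$ is in no member of $\mathcal P_{r+1}$. For such $\tau$ and all $\eta\succeq\tau$, it follows that
$$\eta\text{ is admissible}\iff d(\eta,f)\le a+1-r. \tag{1}$$
The implication from left to right is the case $\ell=r$ of admissibility. For the converse, if $\ell\le r$ and $g\in Q_\ell$, then
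$$d(\eta,g)\le d(\eta,f)+d(f,g)\le(a+1-r)+(r-\ell)=a+1-\ell .$$
By (1), $\tau$ is admissible, and each admissible $\eta$ has the admissible extension $\eta f(|\eta|)$. Thus the program is total. Again by (1), it makes at most $a+1-r\le a$ errors.

(a) $\Rightarrow$ (d): A deterministic learner succeeds with probability $1$.

(d) $\Rightarrow$ (c): Let $M$ be the learner. For $g\in\Omega$, let $\mathrm{err}(e,g)$ be the number of convergent errors of $e$, that is, of places $x$ with $\varphi_e(x)\!\downarrow\ne g(x)$. For $s\in\mathbb N$ and $0\le k\le a$, define
$$D_{s,k}(g)=\{X:\mathrm{err}(M^X(\sigma),g)\le k\text{ for all strings }\sigma\preceq g\text{ with }|\sigma|\ge s\},$$
$$P_{s,k}=\Big\{g\in\Omega:\mu(D_{s,k}(g))\ge\frac{k+1}{a+2}\Big\}.$$
The pairs $(X,g)$ with $X\notin D_{s,k}(g)$ form an r.e. union of products of cylinders. We have $g\notin P_{s,k}$ exactly if there are finitely many of these products whose second factors contain $g$ and whose first factors cover measure more than $1-(k+1)/(a+2)$. Therefore
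$$\mathcal P_\ell=(P_{s,a+1-\ell})_{s\in\mathbb N}\qquad(1\le\ell\le a+1)$$
defines an $a$-system.

Fix $f\in\mathcal S$, and let $G$ be the set of $X$ for which $M^X$ learns $f$. Let $E_k$ be the increasing union $\bigcup_sD_{s,k}(f)$, and put $E_{-1}=\emptyset$. Since $G\subseteq E_a$ and $\mu(G)>(a+1)/(a+2)$, the function $f$ is in some $P_{s,a}$. So its height $r$ is positive.

Put $c=a+1-r$. If $c>0$, then $f$ is in no member of $\mathcal P_{r+1}$, that is, in no $P_{s,c-1}$. Hence $\mu(E_{c-1})\le c/(a+2)$, and this also holds for $c=0$. Consequently
$$\mu(G\setminus E_{c-1})>1-\frac{c+1}{a+2}. \tag{2}$$

Now let $\ell\le r$ and $k=a+1-\ell$, so that $k\ge c$. Suppose $f\in P_{s,k}$. Let $G_N$ be the set of $X$ for which there is a $\sigma\preceq f$ with $s\le|\sigma|\le N$ such that the program $M^X(\sigma)$

- makes at least $c$ convergent errors on $f$ below $N$, and
- computes $f(x)$ for all $x\ge N$.

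The sets $G_N$ increase with $N$. If $X\in G\setminus E_{c-1}$, then infinitely many guesses of $M^X$ on $f$ make at least $c$ convergent errors, and almost all are $a$-error programs. So $X$ is in some $G_N$. By (2), we can fix $N$ with $\mu(G_N)>1-(c+1)/(a+2)$.

Let $g\in P_{s,k}$ agree with $f$ below $N$. Since $\mu(D_{s,k}(g))\ge(c+1)/(a+2)$, there is an $X\in D_{s,k}(g)\cap G_N$. The string $\sigma$ witnessing $X\in G_N$ is also a prefix of $g$, and so
$$c+d(f,g)\le\mathrm{err}(M^X(\sigma),g)\le k.$$
Thus $d(f,g)\le k-c=r-\ell$, and the system captures $f$. $\square$

For classes of $\{0,1\}$-valued functions, the trees in (b) can be taken to be binary by deleting all other strings. Applying the theorem to each member of a team gives the following characterization.

**Corollary 3.3.** *A class $\mathcal S$ is in $[m,n]\mathrm{BC}^a$ if and only if there are $n$ $a$-systems such that every $f\in\mathcal S$ is captured by at least $m$ of them.*

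**Remark 3.4.** For explanatory learning with anomalies, one tree per function suffices. A class is in $\mathrm{EX}^a$ exactly if there is a family such that each $f$ in the class is in exactly one member $P$, and there is a set of at most $a$ places outside of which all elements of $P$ agree with $f$.

Given such a family, find $P$ in the limit. Output the program that on input $x$ searches for a $y$ with $\{g\in P:g(x)\ne y\}=\emptyset$. Conversely, by patching convergent errors as in [3], we may assume that the final programs of a learner $M$ make no such errors on the class. Take a disjoint refinement of the sets
$$\{g:g\text{ extends }\varphi_e\text{ and }M(\sigma)=e\text{ for all strings }\sigma\preceq g\text{ with }|\sigma|\ge s\},\qquad e,s\in\mathbb N .$$

## 4. Application to inclusions between teams

Fix $a,b$ and numbers $1\le m\le n$ and $1\le m'\le n'$. In the following game, a letter $A_i$ means that a function reaches one more level of the $i$th given system. A letter $B_j$ means the same for the $j$th simulating system.

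**Definition 4.1.** A *position* is a word $p$ over $\{A_1,\dots,A_n,B_1,\dots,B_{n'}\}$ in which each $A_i$ occurs at most $a+1$ times and each $B_j$ at most $b+1$ times. These numbers of occurrences are written $\alpha_i(p)$ and $\beta_j(p)$.

- A *challenge* at $p$ is a set $C\subseteq\{1,\dots,n\}$ of size $m$ with $\alpha_i(p)\ge1$ for all $i\in C$. For $u\preceq p$, let
$$\delta_C(u,p)=\min\{\alpha_i(p)-\alpha_i(u):i\in C,\ \alpha_i(u)\ge1\},$$
where $\min\emptyset=\infty$.
- An index $j$ *meets* $C$ at $p$ if $\beta_j(p)\ge1$ and $\delta_C(u,p)\le\beta_j(p)-\beta_j(u)$ for every prefix $u$ of $p$ that ends in $B_j$.
- A position is *safe* if every challenge at it is met by at least $m'$ indices.

Bob and Alice extend a position alternately, and Bob begins. Bob appends a possibly empty word of $B$-letters and must reach a safe position. Alice appends one $A$-letter and must reach a position. A player who cannot move loses. A position is *won* if Bob has a winning strategy when he begins there, and *lost* otherwise.

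**Theorem 4.2.** *The inclusion $[m,n]\mathrm{BC}^a\subseteq[m',n']\mathrm{BC}^b$ holds if and only if the empty word is won. If the inclusion fails, then a class of $\{0,1\}$-valued functions witnesses this. In particular, the inclusion is decidable from $m,n,a,m',n',b$.*

**Proof.** The game is finite, so decidability follows from the equivalence.

($\Leftarrow$): Fix a winning strategy for Bob. For a position $w$ that consists of $A$-letters, let $\pi(w)$ be the safe position that results when Alice plays the letters of $w$ and Bob follows his strategy, including his final answer. Let $\mathcal P^1,\dots,\mathcal P^n$ be $a$-systems that witness $\mathcal S\in[m,n]\mathrm{BC}^a$.

We define families $\mathcal Q_0,\dots,\mathcal Q_{n(a+1)}$ of labelled sets. The only member of $\mathcal Q_0$ is $\Omega$, labelled by the empty word. To obtain $\mathcal Q_{k+1}$, form all sets $Q\cap P$ such that $Q\in\mathcal Q_k$ has label $w$ and $P\in\mathcal P^i_{\alpha_i(w)+1}$ for some $i$ with $\alpha_i(w)\le a$. Label such a set by $wA_i$. Then take a disjoint refinement, whose pieces inherit the labels.

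Let $\mathcal R^j_\ell$ consist of those members of these families whose label $w$ satisfies $\beta_j(\pi(w))\ge\ell$, while no proper prefix of $w$ does. This defines $b$-systems $\mathcal R^1,\dots,\mathcal R^{n'}$.

Fix $f\in\mathcal S$. The labelled sets containing $f$ form a single chain $Q_0\supseteq\dots\supseteq Q_k$ with labels $w_0\prec\dots\prec w_k$. Put $p=\pi(w_k)$. Since the chain cannot be continued, the height of $f$ in $\mathcal P^i$ is $\alpha_i(p)$. Its height in $\mathcal R^j$ is $\beta_j(p)$. Choose a set $C$ of $m$ indices $i$ such that $\mathcal P^i$ captures $f$. Then $C$ is a challenge at $p$, so at least $m'$ indices $j$ meet it.

Consider such a $j$ and $1\le\ell\le\beta_j(p)$. Let $u\preceq p$ end with the $\ell$th $B_j$. The only member of $\mathcal R^j_\ell$ that contains $f$ is the set $Q_h$ whose label consists of the $A$-letters of $u$. There is an $i\in C$ with $\alpha_i(u)\ge1$ and $\alpha_i(p)-\alpha_i(u)\le\beta_j(p)-\ell$. As $Q_h$ is contained in a member of $\mathcal P^i_{\alpha_i(u)}$, the function $f$ is $(\beta_j(p)-\ell)$-isolated in $Q_h$. So $\mathcal R^j$ captures $f$, and Corollary 3.3 gives $\mathcal S\in[m',n']\mathrm{BC}^b$.

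($\Rightarrow$): Assume that the empty word is lost. If $p$ is lost, then so is every position $pB_j$, because Bob could include $B_j$ in his first move. For each lost safe position $p$, fix a letter $A_i$ such that $pA_i$ is lost. Such a letter exists, since otherwise Bob would win by passing. For each lost unsafe position $q$, fix a challenge $C(q)$ that is met by fewer than $m'$ indices, and write $\delta(u,q)=\delta_{C(q)}(u,q)$. From the definition we have
$$\delta(u',q)\le\delta(u,q)\qquad\text{whenever }u\preceq u'\preceq q. \tag{3}$$

Using r.e. indices for sets of cylinders, list all $n'$-tuples of $b$-systems effectively. Let $\mathcal R^1,\dots,\mathcal R^{n'}$ be the $e$th tuple, and represent the members of $\mathcal R^j_\ell$ by uniformly recursive capped trees $T^j_{\ell,k}$, $k\in\mathbb N$. Uniformly in $e$, we build $a$-systems $\mathcal P^1,\dots,\mathcal P^n$ all of whose members are contained in $[0^e1]$. We ensure that some binary function $f_e\succeq0^e1$ is captured by at least $m$ of the $\mathcal P^i$, but by fewer than $m'$ of the $\mathcal R^j$.

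This suffices. The sets $[0^e1]$ are disjoint, so merging the systems built for different $e$ does not affect any $f_e$. By Corollary 3.3, the class $\{f_e:e\in\mathbb N\}$ is then in $[m,n]\mathrm{BC}^a$ but not in $[m',n']\mathrm{BC}^b$.

*Construction.* We maintain a position $p$, all of whose prefixes are lost, and a binary string $\sigma$. Initially $p$ is empty and $\sigma=0^e1$. A place of $\sigma$ may carry a *mark*, which is an unsafe prefix of $p$. Initially there are no marks. Each $B$-letter in $p$ has a tree attached to it.

At any moment and for $u\preceq p$, let $V(u)$ be the set of binary strings $\tau$ of length $|\sigma|$ such that

- $\tau$ differs from $\sigma$ only at places that carry a mark $q\succeq u$, and
- for each such $q$, it differs from $\sigma$ at no more than $\delta(u,q)$ places marked $q$.

This finite set always contains $\sigma$. Each stage consists of the following two steps.

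**Step 1.** Look for a prefix $u$ of $p$ that ends in a $B$-letter, and a string $\tau\in V(u)$ that is not in the tree attached to this letter. If there is no such pair, do nothing. Otherwise take the shortest such $u$ and the first such $\tau$. Replace $\sigma$ by $\tau$ and erase all marks $q\succeq u$. Remove from $p$ the last letter of $u$ and everything after it.

**Step 2.** If $p$ is safe, append to $p$ the letter $A_i$ fixed for it. If $p$ is unsafe, proceed as follows.

- Append $0$ to $\sigma$ and mark the new place with $p$.
- Take the next pair $(j,k)$ from a fixed recursive list in which each element of $\{1,\dots,n'\}\times\mathbb N$ appears infinitely often. Each word $p$ has its own pointer into this list, which is never reset.
- If $\beta_j(p)\le b$, put $\ell=\beta_j(p)+1$ and append to $p$ the letter $B_j$ with the tree $T^j_{\ell,k}$ attached.

A letter that is removed and later appended again counts as a new occurrence. Whenever an occurrence of $A_i$ is appended and produces the word $u$, we add a member $P$ to $\mathcal P^i_{\alpha_i(u)}$. If the occurrence is ever removed, then $P$ is empty. Otherwise $P$ consists of the binary functions that, at the end of this and every later stage, extend some string in the current $V(u)$. The complement of $P$ can be enumerated during the construction. Indexing these sets by their stages of creation, with empty sets at unused indices, gives $a$-systems.

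*The limit function.* Call an occurrence *permanent* if it is never removed. Only suffixes are removed and positions have bounded length, so the permanent occurrences form a word $p^*$. This word is nonempty, because the empty word is safe and a removed suffix always begins with a $B$-letter. Let $s_0$ be the stage at which the last permanent occurrence is appended, and let $\rho$ be the value of $\sigma$ at the end of that stage.

Call a stage after $s_0$ *true* if its Step 2 starts with $p=p^*$. Stage $s_0+1$ is true. If a true stage appends no letter, then the next stage is true. If it appends a letter $Y$, then this letter is later removed by Step 1 with $u=p^*Y$. In that case $Y$ is a $B$-letter, and the stage of its removal is true. Hence there are infinitely many true stages, and $p^*$ is unsafe. Put $C=C(p^*)$.

Let $\sigma_t$ be the value of $\sigma$ at the end of a true stage $t$. All its marks are prefixes of $p^*$. Later executions of Step 1 affect only places whose marks properly extend $p^*$, and a place receives a mark only when it is created. Thus $\sigma_t$ and its marks never change. The same argument applies to $\rho$.

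Let $f=f_e$ be the union of the $\sigma_t$, and let $Z$ be the infinite set of places that keep the mark $p^*$ forever. Places beyond $\rho$ are created with marks extending $p^*$. So every place of $\sigma_t$ beyond $\rho$ is unmarked or belongs to $Z$.

*The system $\mathcal P^i$ captures $f$ for every $i\in C$.* Let $u\preceq p^*$ end in an $A$-letter. We first check that, from the creation of this permanent occurrence on, each string in $V(u)$ after a step extends a string in $V(u)$ before the step. This is clear for Step 2. Suppose Step 1 acts with $u'\succ u$ and $\tau\in V(u')$. By (3), the changes from $\sigma$ to $\tau$ respect the bounds $\delta(u,q)$, and they concern only marks $q\succeq u'$. These marks are then erased. A string in the new $V(u)$ differs from $\tau$ only at places with marks $q$ such that $u\preceq q\prec u'$, again within the bounds $\delta(u,q)$. So it belongs to the old $V(u)$.

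Since $\sigma_t\in V(u)$ at the end of every true stage $t$, it follows that $f$ is in the set $P$ belonging to this occurrence. The sets belonging to nonpermanent occurrences are empty. Hence the height of $f$ in $\mathcal P^i$ is $\alpha_i(p^*)$, which is positive for $i\in C$.

Now let $i\in C$, let $u\preceq p^*$ end with the $\ell$th $A_i$, and let $P$ be the corresponding set. Take $g\in P\cap[\rho]$. For each true stage $t$, the function $g$ can differ from $\sigma_t$ only at places in $Z$, and at no more than $\delta(u,p^*)$ of them. Therefore
$$d(f,g)\le\delta(u,p^*)\le\alpha_i(p^*)-\ell ,$$
as required.

*If $\mathcal R^j$ captures $f$, then $j$ meets $C$ at $p^*$.* Let $u\preceq p^*$ end in $B_j$, and let $T$ be the tree attached to this permanent occurrence. Let $g$ result from $f$ by flipping the bits in a finite set $F\subseteq Z$ with $|F|\le\delta(u,p^*)$. At the end of each true stage $t$, the prefix of $g$ of length $|\sigma_t|$ is in $V(u)$. This prefix is in $T$, since otherwise the next stage would remove a permanent occurrence. So $g$ is on $T$. Taking $F=\emptyset$ shows that $f$ is on $T$. As $F$ can be chosen beyond any given place, we also obtain
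$$f\text{ is }k\text{-isolated on }T\ \Longrightarrow\ \delta(u,p^*)\le k. \tag{4}$$

The height of $f$ in $\mathcal R^j$ is therefore at least $\beta_j(p^*)$. Suppose $\beta_j(p^*)\le b$. Each tree $T^j_{\beta_j(p^*)+1,k}$ is attached at some true stage, and its letter is removed at the next true stage. The string $\tau$ chosen at that removal is a prefix of $f$ and is not in the tree. So the height is exactly $\beta_j(p^*)$ in all cases.

If $\mathcal R^j$ captures $f$, then (4) yields $\delta(u,p^*)\le\beta_j(p^*)-\beta_j(u)$ for all $u\preceq p^*$ ending in $B_j$, and $\beta_j(p^*)\ge1$. Thus $j$ meets $C$. By the choice of $C$, this happens for fewer than $m'$ indices $j$. $\square$

## 5. Thresholds and the number of trees

We do not give a closed formula for the winner in terms of all six parameters. However, one simple strategy for Alice already yields several exact results.

**Lemma 5.1.** *Let $I\subseteq\{1,\dots,n\}$ have at least $m$ elements, and suppose that no $A_i$ with $i\in I$ has been played. Consider a phase in which Alice plays these letters in cyclic order, $a+1$ times each. If Bob answers all these moves, then his answers contain at least*
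$$m'\left\lfloor\frac{|I|(a+1)}{m}\right\rfloor$$
*occurrences of letters $B_j$ that did not occur before the phase.*

**Proof.** Cut Alice's moves into consecutive blocks of length $m$, ignoring a remainder. The indices in a block are distinct. They form a challenge $C$ at the position reached by Bob's answer to the last move of the block. Let $j$ be one of the at least $m'$ indices that meet $C$.

At the first occurrence of $B_j$, the value of $\delta_C$ is finite. So this occurrence follows some $A_i$ with $i\in I$, and $B_j$ did not occur before the phase. At the last occurrence of $B_j$, the value is $0$. So this occurrence follows the last $A_i$ for some $i\in C$, and hence belongs to an answer to a move of the block. Summing over the blocks gives the bound. $\square$

**Theorem 5.2.**

- (a) *$[m,n]\mathrm{BC}^a=\mathrm{BC}^a$ if and only if $m/n>(a+1)/(a+2)$. Likewise, for $0<\theta\le1$, the classes that are $\mathrm{BC}^a$-learnable with probability at least $\theta$ are exactly those in $\mathrm{BC}^a$ if and only if $\theta>(a+1)/(a+2)$.*
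- (b) *For all $a,k\ge1$, we have $[a+1,\,k(a+1)+1]\mathrm{BC}^a\not\subseteq[1,k]\mathrm{BC}^a$, although the success ratio on the left exceeds $1/(k+1)$.*
- (c) *For all $a\ge1$, we have $[a+1,\,(a+1)(a+2)]\mathrm{BC}^a\not\subseteq[1,a+2]\mathrm{BC}^a$, although the two success ratios are equal.*
- (d) *$[m,n]\mathrm{BC}^a\subseteq[m',n']\mathrm{BC}$ if and only if $\lfloor n(a+1)/m\rfloor\le\lfloor n'/m'\rfloor$.*

**Proof.** Theorem 4.2 and Lemma 5.1 with $I=\{1,\dots,n\}$ show that
$$[m,n]\mathrm{BC}^a\subseteq[m',n']\mathrm{BC}^b\ \Longrightarrow\ m'\left\lfloor\frac{n(a+1)}m\right\rfloor\le n'(b+1). \tag{5}$$

(a) Choosing a team member uniformly at random, by rejection sampling, gives success probability at least $m/n$. So both positive assertions follow from Theorem 3.2. If $m/n\le(a+1)/(a+2)$, then $\lfloor n(a+1)/m\rfloor\ge a+2$, and (5) excludes inclusion in $\mathrm{BC}^a$. The case $[m,n]=[a+1,a+2]$ gives the negative assertion for probabilistic learners.

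(b) Alice plays one phase with $|I|=a+2$ and then $k-1$ phases with $|I|=a+1$, using disjoint sets $I$. The first phase requires $a+2$ occurrences of $B$-letters, and hence two indices. Each further phase requires a new index. Bob would need $k+1$ indices but has only $k$.

(c) Alice plays $a+1$ disjoint phases with $|I|=a+2$. Each requires two new indices, and $2(a+1)>a+2$.

(d) Necessity is (5) with $b=0$. For sufficiency, Bob plays $m'$ unused letters after every $m$th move of Alice, and passes otherwise. By assumption he has enough letters. If there is a challenge $C$ after one of his moves, then he has played at least one such group, and fewer than $m$ $A$-letters follow the latest group. So some $A_i$ with $i\in C$ occurs before that group and not after it. All $m'$ indices of the group therefore meet $C$. $\square$

Finally, we show that the number $a+1$ in Theorem 3.2 cannot be reduced by choosing another notion of isolation. Let $\Phi$ be a property of a function $f$ together with a finite unordered list of closed sets containing $f$. Call $\Phi$ *hereditary* if it is preserved when the sets are replaced by closed subsets that contain $f$. No effectivity is required of $\Phi$.

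For $r\ge1$, let $\mathrm{TREE}(\Phi,r)$ consist of the classes $\mathcal S$ for which there is a uniformly recursive sequence of capped trees such that each $f\in\mathcal S$ is on at least one and at most $r$ trees, and $\Phi$ holds for $f$ and the branch sets of these trees. Theorem 3.2(b) has this form with a hereditary $\Phi$ and $r=a+1$.

**Theorem 5.3.** *If $\Phi$ is hereditary and $\mathrm{TREE}(\Phi,r)=\mathrm{BC}^a$, then $r\ge a+1$.*

**Proof.** Suppose $r\le a$. We show that every $\mathcal S\in[a+1,a+2]\mathrm{BC}^a$ is in $\mathrm{TREE}(\Phi,r)$, which contradicts Theorem 5.2(a). Let $\mathcal S_i$ be the class learned by the $i$th team member, and let the sequence $\mathcal T_i$ witness $\mathcal S_i\in\mathrm{TREE}(\Phi,r)$.

We define families $\mathcal Q_0,\dots,\mathcal Q_r$. Each member of $\mathcal Q_k$ carries a set $I$ of $a+2-k$ team members and, for each $i\in I$, a list of $k$ trees of $\mathcal T_i$ with distinct indices. The only member of $\mathcal Q_0$ is $\Omega$, which carries the whole team and empty lists.

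Given $Q\in\mathcal Q_k$ carrying $I$, choose $I'\subset I$ with $|I'|=|I|-1$. For each $i\in I'$, choose a tree $T^i$ of $\mathcal T_i$ whose index is not yet on its list. Form the set $Q\cap\bigcap_{i\in I'}[T^i]$, which carries $I'$ and the extended lists. Let $\mathcal Q_{k+1}$ be a disjoint refinement of the family of all sets obtained in this way, where the pieces inherit the data.

Fix $f\in\mathcal S$, and call $i$ *good* if $f\in\mathcal S_i$. At most one team member is not good. Hence the members of $\mathcal Q_1,\dots,\mathcal Q_r$ that contain $f$ form a chain $Q_1\supseteq\dots\supseteq Q_k$ with $1\le k\le r$. The set $I$ carried by $Q_k$ has at least two elements.

For some good $i\in I$, the list carried by $Q_k$ comprises all trees of $\mathcal T_i$ that $f$ is on. If $k=r$, any good $i\in I$ will do. If $k<r$ and there were no such $i$, then $|I|-1$ good members of $I$ would each supply a further tree, and the chain would continue.

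For this $i$, each $Q_h$ is contained in the branch set of the $h$th tree on the list. By heredity, $\Phi$ holds for $f$ and $Q_1,\dots,Q_k$. Merging $\mathcal Q_1,\dots,\mathcal Q_r$ thus shows that $\mathcal S\in\mathrm{TREE}(\Phi,r)$. $\square$

## References

[1] A. Ambainis, Probabilistic and team PFIN-type learning: general properties, *J. Comput. System Sci.* 74 (2008) 457–489.

[2] J. Case, S. Kaufmann, E. Kinber, M. Kummer, Learning recursive functions from approximations, *J. Comput. System Sci.* 55 (1997) 183–196.

[3] J. Case, C.H. Smith, Comparison of identification criteria for machine inductive inference, *Theoret. Comput. Sci.* 25 (1983) 193–220.

[4] R. Daley, On the error correcting power of pluralism in BC-type inductive inference, *Theoret. Comput. Sci.* 24 (1983) 95–104.

[5] E.M. Gold, Language identification in the limit, *Inform. and Control* 10 (1967) 447–474.

[6] K. Higuchi, T. Kihara, Inside the Muchnik degrees I: discontinuity, learnability and constructivism, *Ann. Pure Appl. Logic* 165 (2014) 1058–1114.

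[7] S. Jain, A. Sharma, On aggregating teams of learning machines, *Theoret. Comput. Sci.* 137 (1995) 85–108.

[8] M. Kummer, F. Stephan, Inclusion problems in parallel learning and games, *J. Comput. System Sci.* 52 (1996) 403–420.

[9] W. Merkle, F. Stephan, Trees and learning, *J. Comput. System Sci.* 68 (2004) 134–156.

[10] L. Pitt, Probabilistic inductive inference, *J. ACM* 36 (1989) 383–433.

[11] L. Pitt, C.H. Smith, Probability and plurality for aggregations of learning machines, *Inform. and Comput.* 77 (1988) 77–92.
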